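\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\shuffle}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\D}{\mathscr D}
\newcommand{\ser}[1]{\langle\langle #1\rangle\rangle}

\begin{document}

\title[A Short Proof of the Gray--Pham Theorems]
{A Short Proof of the Gray--Pham Interconnection Theorems for Parameter Dependent Chen--Fliess Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gray and Pham showed that formal Chen--Fliess series with differential operator coefficients are closed under parallel connections with separate parameters, and under series connections whose outer system is linear. The series theorem is reduced here to a telescoping sum, with no appeal to the product formula for iterated integrals. The inputs must allow differentiation under the integral sign, a condition that the theorem itself forces. The same sum yields both of their convergence theorems for single-parameter linear series. A proof of the parallel theorem is included, and an example shows that a cascade with a nonlinear outer system may have no generating series at all.
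\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A Chen--Fliess series encodes an input-output map as a formal power series in noncommuting letters, so that connecting systems becomes an operation on words. For real coefficients, multiplying outputs corresponds to the shuffle product \cite{Fliess,Ree}, and cascading corresponds to the composition product \cite{Ferfera,Gray-Li}. Larger networks can be treated by formal Lie derivatives \cite{Gray-EF}. In order to describe distributed systems, Gray and Pham \cite{Gray-Pham} allowed the coefficients to be differential operators in a parameter. Their main result is that the classical formulas survive for parallel connections with separate parameters \cite[Theorem~3.1]{Gray-Pham} and for series connections with a linear outer system \cite[Theorem~3.2]{Gray-Pham}.

For the parallel theorem they refer to the classical case. Their proof of the series theorem, the only one known to the present author, is an induction on words followed by a resummation. The induction step uses the product formula $F_dF_e=F_{d\shuffle e}$. This formula is generally false for operator coefficients. The argument therefore needs both the classical shuffle theorem and the fact that linearity permits only harmless products.

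The aim of this paper is to prove the series theorem without the product formula. A linear system is assembled from three operations: applying a coefficient, integrating in time, and multiplying by $t$. The effect of the first two on a generating series is immediate. The third inserts the letter $x_0$ in every possible position, because the gaps between consecutive integration times add up to $t$. The theorem then follows by one substitution. It is obtained at full strength: the outer linear system may be time-varying with a nonzero zero-input response, and the inner system and the number of parameters are arbitrary. Differentiation under the integral sign, used tacitly in \cite{Gray-Pham}, is made an explicit hypothesis. Nothing is lost by this, since the identity assumed is a special case of the conclusion.

The ingredients are classical. The insertion rule is the most elementary case of the shuffle relation \cite{Ree}. Reading $x_0$ in terms of time gaps is standard in the passage from generating series to Volterra kernels \cite{Fliess,FLL}. The contribution here is the observation that this case suffices for the series theorem. It also gives the two convergence theorems of \cite{Gray-Pham} without Stirling's formula. Convergence is studied further in \cite{Pham-Gray}, which the author has not seen, so no priority is claimed for that estimate.

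Section~\ref{sec:series} contains the definitions, the three rules, and the application to convergence. Section~\ref{sec:connections} treats the interconnections, and Section~\ref{sec:conclusions} concludes. The series theorem depends only on Section~\ref{sec:general}.

\section{Chen--Fliess Series with Operator Coefficients}
\label{sec:series}

The setting is that of \cite{Gray-Pham}. The initial time is translated to zero, and outputs are scalar, since vector outputs are handled one component at a time.

\subsection{General Case}
\label{sec:general}

Let $X^\ast$ be the set of words over $X=\{x_0,\ldots,x_m\}$. Given a parameter domain $\Theta\subseteq\mathbb R^p$, let $\D=\D(\Theta)$ be the ring, under composition, of linear differential operators on $\Theta$ with smooth coefficients. Write $\D\ser X$ for the set of formal series $c=\sum_{\eta\in X^\ast}(c,\eta)\eta$ with $(c,\eta)\in\D$. The shuffle $\eta\shuffle\xi$ of two words is the sum of their interleavings, counted with multiplicity, and
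\[
c\shuffle d=\sum_{\eta,\xi}(c,\eta)(d,\xi)\,\eta\shuffle\xi.
\]

An input $u$ consists of real functions $u_1,\ldots,u_m$ on $\Theta\times[0,T]$ that are smooth in $\theta$ and integrable in $t$. Set $u_0=1$ and $(Jf)(\theta,t)=\int_0^tf(\theta,\tau)\,d\tau$. The iterated integrals are given by $E_\emptyset[u]=1$ and $E_{x_i\eta}[u]=J(u_iE_\eta[u])$, that is,
\begin{equation}\label{eq:E}
E_{x_{i_1}\cdots x_{i_n}}[u](\theta,t)
=\int_{t>\tau_1>\cdots>\tau_n>0}
u_{i_1}(\theta,\tau_1)\cdots u_{i_n}(\theta,\tau_n)\,d\tau.
\end{equation}

\begin{definition}
The \emph{parameter dependent Chen--Fliess series} generated by $c\in\D\ser X$ is the formal sum
\[
F_c[u]=\sum_{\eta\in X^\ast}(c,\eta)E_\eta[u],
\]
where each coefficient acts on the variable $\theta$.
\end{definition}

Formal sums are compared degree by degree. The term indexed by $\eta$ has degree $|\eta|$, the length of $\eta$. Coefficients preserve degree, $J$ and multiplication by $t$ raise it by one, and degrees add in products. The recursion for $E_\eta$ then also makes sense when the input is itself a formal sum. In each degree, the identities below involve only finitely many terms.

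\begin{definition}
An input $u$ is \emph{regular} if every $E_\eta[u]$ is smooth in $\theta$ and can be differentiated under the integral sign:
\begin{equation}\label{eq:regular}
JAE_\eta[u]=AJE_\eta[u],\qquad A\in\D,\quad\eta\in X^\ast.
\end{equation}
\end{definition}

By dominated convergence, this holds whenever each $\theta$-derivative of $u$, including that of order zero, is bounded by an integrable function of $t$, locally uniformly in $\theta$.

The following lemma is the only tool needed for the series connection.

\begin{lemma}\label{le:rules}
If $u$ is regular, $e\in\D\ser X$, $A\in\D$, and $j\geq0$, then
\[
AF_e[u]=F_{Ae}[u],\qquad
JF_e[u]=F_{x_0e}[u],\qquad
\frac{t^j}{j!}F_e[u]=F_{e\shuffle x_0^j}[u].
\]
\end{lemma}

\begin{proof}
The first rule is the definition of the product in $\D$, and the second is \eqref{eq:regular}. Since $t$ commutes with $\D$, it suffices to prove the third for a word $e=x_{i_1}\cdots x_{i_n}$.

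Put $\tau_0=t$ and $\tau_{n+1}=0$ in \eqref{eq:E}. Inserting $x_0$ after the first $r$ letters adds an integration variable that ranges over $(\tau_{r+1},\tau_r)$ and does not occur in the integrand. It therefore multiplies the integrand by $\tau_r-\tau_{r+1}$. Since
\[
\sum_{r=0}^n(\tau_r-\tau_{r+1})=t,
\]
summing over all insertions of $x_0$ multiplies $E_e[u]$ by $t$. Doing this $j$ times produces each interleaving of $e$ with $x_0^j$ exactly $j!$ times, once for each order of inserting the new letters.
\end{proof}

\subsection{Convergence in the Single-Parameter Linear Case}

Take $m=1$ and $\Theta=[a,b]$ with $a<b$. Write $\partial=\partial/\partial\theta$, and let $\|\cdot\|_1$ be the norm of $L_1([a,b]\times[0,T])$. The cases $s=1$ and $s<1$ below are Theorems~2.1 and~2.2 of \cite{Gray-Pham}.

\begin{theorem}\label{th:convergence}
Let $K_\alpha,K_u,M,R>0$ and $0\leq s\leq1$. Suppose that the functions $\alpha_k\in C^\infty[a,b]$ and the input $u$ satisfy
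\[
\|\alpha_k\|_\infty\leq K_\alpha M^k(k!)^s,\qquad
\|\partial^ku\|_1\leq K_uR^k,\qquad k\geq0.
\]
If $s<1$, or if $s=1$ and $MRT<1$, then
\[
\sum_{i,j\geq0}\alpha_{i+j}\,\partial^{i+j}E_{x_0^ix_1x_0^j}[u]
\]
converges absolutely and uniformly on $[a,b]\times[0,T]$.
\end{theorem}

\begin{proof}
Averaging the inequality $|f(\theta)|\leq|f(\sigma)|+\int_a^b|f'|$ over $\sigma$ gives
\[
|\partial^ku(\theta,t)|\leq g_k(t):=
\int_a^b\left(\frac{|\partial^ku(\sigma,t)|}{b-a}
+|\partial^{k+1}u(\sigma,t)|\right)d\sigma.
\]
Here $\int_0^Tg_k\leq KR^k$ with $K=K_u(R+1/(b-a))$, so one may differentiate under the integral in \eqref{eq:E}. Since $\sum_{i+j=k}x_0^ix_1x_0^j=x_1\shuffle x_0^k$, the third rule of Lemma~\ref{le:rules} for the input $g_k$ yields
\[
\sum_{i+j=k}\bigl\|\partial^kE_{x_0^ix_1x_0^j}[u]\bigr\|_\infty
\leq\sum_{i+j=k}E_{x_0^ix_1x_0^j}[g_k](T)
=\frac{T^k}{k!}\int_0^Tg_k.
\]
The supremum norms of the terms of the series thus have sum at most $K_\alpha K\sum_k(MRT)^k(k!)^{s-1}$, which is finite in both cases.
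\end{proof}

The passage to $g_k$ also repairs a step in the original proof. For $u=1$, the estimate in \cite[Lemma~2.2]{Gray-Pham} would bound $E_{x_0x_1x_0}[u](\theta,T)=T^3/6$ by $(b-a)T^3/4$, which fails when $b-a<2/3$.

\section{Nonrecursive Interconnections}
\label{sec:connections}

As in \cite{Gray-Pham}, the two theorems of this section are identities between formal series. Each returns a series of the same type, so they can be applied repeatedly in a finite network without loops, provided their hypotheses hold at every stage.

\subsection{Parallel Connections}

Let $X_c=\{x_0,x_c\}$ and $X_d=\{x_0,x_d\}$. The subsystems have separate parameters $\theta_c\in\Theta_c$ and $\theta_d\in\Theta_d$, and their coefficients are viewed as operators on $\Theta_c\times\Theta_d$. The letters $x_c$ and $x_d$ stand for inputs $u_c(\theta_c,t)$ and $u_d(\theta_d,t)$, which may be the same function evaluated at the two parameters. The proof below is the classical decomposition of a product of simplices, included for completeness.

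\begin{theorem}[{\cite[Theorem~3.1]{Gray-Pham}}]\label{th:parallel}
Let $c\in\D(\Theta_c)\ser{X_c}$ and $d\in\D(\Theta_d)\ser{X_d}$. Then $c+d$ and $c\shuffle d$ belong to $\D(\Theta_c\times\Theta_d)\ser{X_c\cup X_d}$. If the iterated integrals of $u=(u_c,u_d)$ are smooth in the parameters, so that the coefficients can act on them, then
\[
F_c[u_c]+F_d[u_d]=F_{c+d}[u],\qquad
F_c[u_c]\,F_d[u_d]=F_{c\shuffle d}[u].
\]
\end{theorem}

\begin{proof}
The assertions about the sum are immediate. For $\eta\in X_c^\ast$ and $\xi\in X_d^\ast$, the function $E_\eta[u_c]E_\xi[u_d]$ is an integral over a product of two simplices. Outside a null set, all integration times are distinct. Sorting them splits the domain into one simplex for each interleaving of $\eta$ and $\xi$, so $E_\eta[u_c]E_\xi[u_d]=F_{\eta\shuffle\xi}[u]$. Now $A=(c,\eta)$ and $E_\eta[u_c]$ involve only the parameter $\theta_c$, while $B=(d,\xi)$ and $E_\xi[u_d]$ involve only $\theta_d$. Hence
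\[
(AE_\eta[u_c])(BE_\xi[u_d])
=AB\bigl(E_\eta[u_c]E_\xi[u_d]\bigr)
=F_{AB\,\eta\shuffle\xi}[u].
\]
It remains to sum over the finitely many pairs $(\eta,\xi)$ of each total length.
\end{proof}

\subsection{Series Connections}

Now the subsystems share the parameter $\theta\in\Theta$, and the output of $F_d$ drives $F_c$. The system $F_c$ is called \emph{linear} if each word in the support of $c\in\D\ser{X_c}$ contains $x_c$ at most once. Thus
\begin{equation}\label{eq:linear}
c=c_0+\sum_{i,j\geq0}B_{ij}\,x_0^ix_cx_0^j,
\qquad c_0\in\D\ser{\{x_0\}},\quad B_{ij}\in\D.
\end{equation}
The \emph{composition product} \cite{Ferfera,Gray-Li,Gray-Pham} is $c\circ d=\sum_\eta(c,\eta)(\eta\circ d)$, where $\emptyset\circ d=\emptyset$ and
\[
(x_0\eta)\circ d=x_0(\eta\circ d),\qquad
(x_c\eta)\circ d=x_0\bigl(d\shuffle(\eta\circ d)\bigr).
\]
For the series \eqref{eq:linear}, this definition reads
\begin{equation}\label{eq:composition}
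c\circ d=c_0+\sum_{i,j\geq0}B_{ij}\,x_0^{i+1}(d\shuffle x_0^j).
\end{equation}

\begin{theorem}[{\cite[Theorem~3.2]{Gray-Pham}}]\label{th:series}
Let $c\in\D\ser{X_c}$ and $d\in\D\ser{X_d}$, with $F_c$ linear. Then $c\circ d\in\D\ser{X_d}$, and for every regular input $u$,
\[
F_c[F_d[u]]=F_{c\circ d}[u].
\]
\end{theorem}

\begin{proof}
Only the pairs with $i+j<N$ contribute to words of length $N$ in \eqref{eq:composition}, so every coefficient of $c\circ d$ lies in $\D$. Since $E_{x_0^j}=t^j/j!$ for any input, the definition of $F_c$ gives
\[
F_c[F_d[u]]=F_{c_0}[u]+\sum_{i,j\geq0}
B_{ij}\,J^{i+1}\left(\frac{t^j}{j!}F_d[u]\right).
\]
By Lemma~\ref{le:rules}, the summand has generating series $B_{ij}\,x_0^{i+1}(d\shuffle x_0^j)$, as in \eqref{eq:composition}.
\end{proof}

For $c=x_c$ and $d=A\eta$, the conclusion of the theorem is exactly \eqref{eq:regular}. Thus, among inputs with smooth iterated integrals, the regular ones are precisely those for which the theorem holds. The two examples below show that neither regularity nor linearity can be omitted. In both, $\Theta=\mathbb R$ and $d=\partial\,x_d$.

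\begin{example}
Let $c=x_c$. A familiar counterexample to differentiation under the integral sign is $f(\theta,t)=\theta^3t^{-2}\exp(-\theta^2/t)$, with $f(\theta,0)=0$. The input $u=\partial f/\partial t$ is smooth in each variable separately, and
\[
E_{x_d}[u]=f,\qquad Jf=\theta\exp(-\theta^2/t).
\]
At $\theta=0$ and $t>0$, the cascade output $J\partial f$ equals $0$, whereas $F_{c\circ d}[u]=\partial Jf$ equals $1$.
\end{example}

It is observed in \cite[Example~3.4]{Gray-Pham} that the composition product can give the wrong answer when $F_c$ is nonlinear. In fact, no other generating series need give the right one.

\begin{example}
Let $c=x_c^2$, and take a time-independent input $u=f(\theta)$ with $f$ smooth. Then $F_d[u]=tf'$ and $F_c[F_d[u]]=t^4(f')^2/8$. A word $\eta$ with $n$ occurrences of $x_d$ has $E_\eta[u]=f^nt^{|\eta|}/|\eta|!$. If the cascade had a generating series in $\D\ser{X_d}$, its terms of degree four would therefore give operators $A_0,\ldots,A_4\in\D$ such that
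\[
\sum_{n=0}^4A_n(f^n)=3(f')^2
\]
for all smooth $f$. Replacing $f$ by $\lambda f$ and comparing coefficients of $\lambda^2$ gives $A_2(f^2)=3(f')^2$. The choice $f=1$ yields $A_2(1)=0$. Adding the identities for $f=\cos\theta$ and $f=\sin\theta$ yields $A_2(1)=3$, a contradiction.
\end{example}

\section{Conclusions}
\label{sec:conclusions}

For regular inputs and a linear outer system, the series theorem of Gray and Pham was derived from three rules, of which only multiplication by $t$ requires a computation. That rule also gave their local and global convergence theorems. The general shuffle relation was needed only for the parallel product with separate parameters. With a nonlinear outer system, a cascade was shown to be able to leave the class altogether.

\begin{thebibliography}{9}

\bibitem{Ferfera}
A.~Ferfera, Combinatoire du mono\"{\i}de libre et composition de certains syst\`emes non lin\'eaires, \emph{Ast\'erisque} 75--76 (1980), 87--93.

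\bibitem{Fliess}
M.~Fliess, Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives, \emph{Bull. Soc. Math. France} 109 (1981), 3--40.

\bibitem{FLL}
M.~Fliess, M.~Lamnabhi, and F.~Lamnabhi-Lagarrigue, An algebraic approach to nonlinear functional expansions, \emph{IEEE Trans. Circuits Syst.} 30 (1983), 554--570.

\bibitem{Gray-EF}
W.~S.~Gray and K.~Ebrahimi-Fard, Generating series for networks of Chen--Fliess series, arXiv:2007.00743, 2020.

\bibitem{Gray-Li}
W.~S.~Gray and Y.~Li, Generating series for interconnected analytic nonlinear systems, \emph{SIAM J. Control Optim.} 44 (2005), 646--672.

\bibitem{Gray-Pham}
W.~S.~Gray and N.~Pham, Parameter dependent Chen--Fliess series and their nonrecursive interconnections, arXiv:2406.19077, 2024.

\bibitem{Pham-Gray}
N.~Pham and W.~S.~Gray, Parameter dependent Chen--Fliess series: Convergence and continuity, \emph{Proc. 59th Conference on Information Sciences and Systems}, Baltimore, Maryland, 2025.

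\bibitem{Ree}
R.~Ree, Lie elements and an algebra associated with shuffles, \emph{Ann. of Math. (2)} 68 (1958), 210--220.

\end{thebibliography}

\end{document}
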